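# Consistent Global Feature Importance for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Features of a tree ensemble are routinely ranked by the mean magnitude of their SHAP values, a measure introduced as a consistent replacement for gain. We show that it is itself *inconsistent*. With $M$ independent features, a model can be changed so that no impact of a feature shrinks or changes sign, for any individual, while that feature's mean SHAP magnitude falls by a factor of order $M$. This order is tight. We then determine what can be used instead. For independent features, the root mean square is the only consistent continuous summary of a feature's SHAP values, up to monotone transformations. Under arbitrary dependence only constant summaries are consistent, and the only consistent smooth average that also uses the model output is the covariance of the SHAP value with that output, up to scale and shift. Finally, we prove a dimension-free inequality for independent features. The $p$-th power mean is inconsistent by a factor of order exactly $\max(p-1,1/(p-1))$, and the inconsistency of the mean magnitude is at most logarithmic in a ratio computable from the SHAP values.

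## 1 Introduction

Lundberg, Erion and Lee [1] argued that importance values can only be compared if they are *consistent*: making a model depend more on a feature must not lower that feature's score. They showed that gain and split count fail this test. For single predictions they proposed SHAP values, whose consistency and uniqueness come from game theory [2, 3]. For a whole dataset they proposed the mean magnitude of the SHAP values, which now orders the rows of the standard SHAP plots.

The game theory does not cover this last step. A SHAP value is an average of signed impacts, and larger impacts can cancel more completely. So the question that motivated [1] remained open at the global level: is there a consistent way to turn SHAP values into a feature ranking, and is it unique?

Earlier work addresses neighboring questions. Main effects and interactions can cancel within one SHAP value [4]. Bhattacharjee, Frohnapfel and von Luxburg [5] showed that under dependence the mean magnitude of interventional SHAP values can vanish for a relevant feature, while under independence a small value justifies discarding the feature. Harel, Obolski and Gilad-Bachrach [6] study a different kind of consistency, between local and global scores. Whitehouse, Sawarni and Syrgkanis [7] develop statistical inference for powers of SHAP values. It is also known that Tree SHAP does not compute conditional expectations when features are dependent [8, 9]. The failure studied here occurs with independent features and exact SHAP values.

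We first give a three-feature counterexample. We then prove two uniqueness theorems, one for independent features and one for arbitrary distributions. Next we determine, up to absolute constants, how inconsistent the mean magnitude and the other power means can be. We end with SHAP interaction values and the consequences for SHAP plots.

## 2 Inconsistencies in current global importance measures

Let $N=\{1,\dots,M\}$ be the set of features and let $x$ be a random input. Every feature takes finitely many values, so every model below can be written as a single tree. For a tree ensemble on independent features this loses nothing, since each feature can be binned at its split thresholds. Pointwise statements refer to inputs of positive probability.

For a function $h$, write $h_S=E[h\mid x_S]$ and $\|h\|_p=(E|h|^p)^{1/p}$. The *impact* of feature $i$ given $S\subseteq N\setminus i$, and its SHAP value, are the following functions of $x$:

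$$\Delta_if(S)=f_{S\cup i}-f_S,\qquad \phi_i(f)=\sum_{S\subseteq N\setminus i}w_{|S|}\,\Delta_if(S),\qquad w_s=\frac{s!\,(M-1-s)!}{M!}.$$

For independent features these values agree with interventional SHAP, and with Tree SHAP run on exact covers.

Every impact has mean zero. If the signed comparison $\Delta_if'(S)\ge\Delta_if(S)$ used for one prediction held at every $x$, it would be an equality. A global comparison must therefore concern magnitudes.

**Definition 1.** Fix the distribution of $x$. A model $f'$ **dominates** $f$ in feature $i$ if $|\Delta_if'(S)|\ge|\Delta_if(S)|$ for every $S$ and every $x$. It **amplifies** $f$ if, in addition, the two impacts never have opposite signs. An importance measure is **consistent** if domination never lowers the importance of feature $i$, and **weakly consistent** if amplification never lowers it.

Weak consistency asks very little. It applies only when all individuals and all feature subsets agree on which model uses the feature more. Three common measures behave as follows.

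1. *Gain* is not weakly consistent. The second model in Figure 1 of [1] amplifies the first in the Cough feature, yet gives it less gain.
2. *Permutation importance* is consistent for independent features. With squared loss and labels equal to the model output, it equals $2E[\Delta_if(N\setminus i)^2]$.
3. *Mean SHAP magnitude*, $\|\phi_i(f)\|_1$, is not weakly consistent, as we now show.

Take three independent uniform features: Treatment in $\{-1,1\}$, and Drug and Strain in $\{1,\dots,10\}$. Model A outputs Treatment times $270$ when Drug matches Strain, and Treatment times $-30$ otherwise. Model B replaces $270$ by $420$. Table 1 shows that B amplifies A in Treatment, while the mean magnitude falls.

| Treatment feature | Model A | Model B |
|---|---:|---:|
| Impact, both other features known and matching | 270 | 420 |
| Impact, both known and different | −30 | −30 |
| Impact, at least one unknown | 0 | 15 |
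| SHAP value on a match (probability 0.1) | 90 | 150 |
| SHAP value otherwise (probability 0.9) | −10 | 0 |
| **Mean magnitude** | **18** | **15** |
| Root mean square | 30 | 47.4 |

*Table 1. Signed entries are for Treatment $=1$ and are negated for Treatment $=-1$. The set containing both other features has Shapley weight $1/3$.*

### 2.1 Root mean square as the only consistent summary of SHAP values

**Definition 2.** A **summary** assigns a real number $I(X)$ to each finitely supported mean-zero random variable $X$, depending only on its distribution. We require $I(X_n)\to I(X)$ whenever the $X_n$ are uniformly bounded and converge in distribution to $X$. The importance of feature $i$ is then $I(\phi_i(f))$.

Summaries include all finite power means, all averages of a continuous function, and statistics such as the mean distance between two individuals' SHAP values.

**Theorem 1.** *Over the class of all distributions with independent features, the following are equivalent for a summary $I$:*

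1. *$I$ is consistent.*
2. *$I$ is weakly consistent.*
3. *$I(X)$ is a nondecreasing function of $\|X\|_2$.*

For independent features we use the orthogonal ANOVA decomposition $h=\sum_{T\subseteq N}h^T$, which satisfies $h_S=\sum_{T\subseteq S}h^T$. Feature $i$ comes last among the members of $T$ in a fraction $1/|T|$ of all orderings. This gives the known formulas [4, 10]

$$\Delta_if(S)=\sum_{i\in T\subseteq S\cup i}f^T,\qquad \phi_i(f)=\sum_{T\ni i}\frac{f^T}{|T|}.\tag{1}$$

*Proof that 3 implies 1.* Put $v_s=\int_0^1\ln(1/u)\,u^s(1-u)^{M-1-s}\,du>0$. For $T\ni i$, the sum of $v_{|S|}$ over $T\setminus i\subseteq S\subseteq N\setminus i$ is $\int_0^1\ln(1/u)u^{|T|-1}du=|T|^{-2}$. By (1) and orthogonality,

$$E[\phi_i(f)^2]=\sum_{S\subseteq N\setminus i}v_{|S|}\,E[\Delta_if(S)^2].\tag{2}$$

Domination cannot lower any term on the right. ∎

Clearly 1 implies 2. For the remaining implication, we join two given distributions by a long chain of small amplifications.

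*Proof that 2 implies 3.*

**Step 1.** Let $\xi$ be a uniform sign with $c=E[X\xi]\ge0$, and suppose the joint distribution of $(X,\xi)$ has rational probabilities. We claim that $I(X+\varepsilon\xi)\ge I(X)$ for every $\varepsilon>0$.

Since $E[X\mid\xi]=c\xi$, we can realize $X=c\xi+b$ with $b=b(\xi,Z)$. Here $Z$ is uniform on some $\mathbb Z_Q$ and independent of $\xi$, and $E[b\mid\xi]=0$. Write $Z=z_1+\dots+z_m$ with independent uniform $z_l\in\mathbb Z_Q$. Use the $m$ independent features $x_1=(\xi,z_1)$ and $x_l=z_l$ for $l\ge2$. Then $b_S=0$ for every proper subset $S$ of the features. Define

$$f=c\xi+mb,\qquad f'=(c+\varepsilon)\xi+(m+\sqrt m)\,b.$$

For $S\ne N\setminus1$, the impacts of feature 1 are $c\xi$ and $(c+\varepsilon)\xi$. For $S=N\setminus1$ they are $f$ and $f'$. Where $b=0$ these are again $c\xi$ and $(c+\varepsilon)\xi$. Where $b\ne0$ and $m$ is large, both $f$ and $f'-f$ have the sign of $b$. So $f'$ amplifies $f$.

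By (1), $\phi_1(f)=X$ and $\phi_1(f')=X+\varepsilon\xi+b/\sqrt m$. The claim follows as $m\to\infty$.

**Step 2.** Let $X,V$ be mean-zero functions on a finite uniform probability space $\Omega$, with $E[XV]>0$. We claim that $I(X+V)\ge I(X)$.

By continuity we may assume $V$ has rational values. Choose an integer $B>\max|V|$. Given $\omega\in\Omega$, draw independent signs $\xi_1,\dots,\xi_n$ with mean $V(\omega)/B$. Each is unconditionally uniform. Put $X_j=X+\frac Bn(\xi_1+\dots+\xi_j)$. Then

$$E[X_j\xi_{j+1}]=\frac1B\Big(E[XV]+\frac jnE[V^2]\Big)>0.$$

Step 1 gives $I(X_0)\le\dots\le I(X_n)$. As $n\to\infty$, the variables $X_n$ stay bounded and converge in distribution to $X+V$. This proves the claim.

**Step 3.** Let $X,Y$ be mean-zero functions on $\Omega$, with $|\Omega|\ge3$ and $0<\|X\|_2<\|Y\|_2$. Choose a plane of mean-zero functions containing both. Let $\theta$ be the angle between them and let $r=\|Y\|_2/\|X\|_2$. Starting at $Y_0=X$, repeatedly rotate by $\theta/n$ and multiply by $r^{1/n}$, so that $Y_n=Y$. For large $n$,

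$$E[Y_j(Y_{j+1}-Y_j)]=\|Y_j\|_2^2\,\big(r^{1/n}\cos(\theta/n)-1\big)>0.$$

Step 2 gives $I(X)\le I(Y)$.

By rounding probabilities to multiples of $1/|\Omega|$ and recentering, this extends to all finitely supported mean-zero $X,Y$ with $0<\|X\|_2<\|Y\|_2$. Scaling and continuity extend it to $\|X\|_2\le\|Y\|_2$, which is statement 3. ∎

### 2.2 Covariance as the only consistent average under dependence

For any distribution, $E[f\,\Delta_if(S)]=E[f_{S\cup i}^2]-E[f_S^2]=E[\Delta_if(S)^2]$. Hence

$$\operatorname{Cov}(\phi_i(f),f)=\sum_Sw_{|S|}\,E[\Delta_if(S)^2].\tag{3}$$

The right side is the *Shapley effect* of sensitivity analysis [10, 11], which is closely related to SAGE [12]. It is consistent for every distribution. The next theorem singles it out without assuming that the importances sum to anything.

**Theorem 2.** *Consider the class of all distributions.*

*(a) Let $\rho:\mathbb R^2\to\mathbb R$ be continuously differentiable, and put $J(f)=E\,\rho(\phi_i(f),f-Ef)$. Then $J$ is weakly consistent if and only if $J(f)=a\operatorname{Cov}(\phi_i(f),f)+a_0$ for constants $a\ge0$ and $a_0$. In that case it is consistent.*

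*(b) Every weakly consistent summary is constant.*

*Proof.* (a) Sufficiency follows from (3). For necessity, let $\sigma$ be the derivative of $\rho$ in its second argument.

Take $m\ge2$, and take $\xi$ and $Z=z_1+\dots+z_m$ as in Step 1. This time attach $\xi$ to feature 2, so $x_2=(\xi,z_2)$ and $x_l=z_l$ otherwise. For a mean-zero function $Y=Y(Z)$ and $s\in\mathbb R$, let

$$f=s\xi+m\,\mathbf 1[\xi=1]\,Y.$$

Then $\phi_1(f)=\mathbf 1[\xi=1]Y$. The impacts of feature 1 do not depend on $s$, so these models all amplify each other. Thus $2J(f)=E\rho(Y,s+mY)+\rho(0,-s)$ is constant in $s$. Differentiating, and comparing with the case $Y=0$, gives

$$E\,\sigma(Y,s+mY)=\sigma(0,-s)=\sigma(0,s).\tag{4}$$

Put $\gamma(u)=\sigma(u,s+mu)-\sigma(0,s)$. Applying (4) to two-valued $Y$ gives $\gamma(u)/u=\gamma(v)/v$ whenever $u<0<v$ and $u/v$ is rational. By continuity $\gamma$ is linear. So $\sigma$ is affine on every line of slope 2, 3 or 4.

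In coordinates $(\alpha,\beta)$ along the first two directions, this means $\sigma=c_0+c_1\alpha+c_2\beta+c_3\alpha\beta$. The third direction forces $c_3=0$, so $\sigma$ is affine. By (4), $\sigma(0,\cdot)$ is even, so $\sigma(u,v)=au+c_0$ for some $a$. With $\eta(u)=\rho(u,0)$ we obtain

$$J(f)=E\,\eta(\phi_i(f))+a\operatorname{Cov}(\phi_i(f),f).$$

Dependence now eliminates $\eta$. Let $x_1$ have mean zero and take two values $u<0<v$. Let $x_2$ equal $x_1$ with probability $1/2$, and be an independent copy otherwise. For $f_\varepsilon=4x_2+\varepsilon(2x_2-x_1)$,

$$\Delta_1f_\varepsilon(\emptyset)=2x_1,\qquad \Delta_1f_\varepsilon(\{2\})=-\varepsilon\big(x_1-\tfrac12x_2\big).$$

So $f_\varepsilon$ amplifies $f_0$ for both signs of $\varepsilon$, and $J(f_\varepsilon)$ has derivative zero at $\varepsilon=0$. By (3), so does the covariance. Since $\phi_1(f_\varepsilon)=x_1-\frac\varepsilon2(x_1-\frac12x_2)$, the remaining derivative is

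$$\frac{d}{d\varepsilon}\Big|_{0}E\,\eta(\phi_1(f_\varepsilon))=-\tfrac38E[x_1\eta'(x_1)]=-\tfrac38\,v\,P(x_1=v)\,\big(\eta'(v)-\eta'(u)\big).\tag{5}$$

Therefore $\eta'$ is constant. SHAP values have mean zero, so $E\eta(\phi_i(f))$ is constant. Every model amplifies the zero model, so $a\ge0$.

(b) By Theorem 1, $I(X)=G(\|X\|_2)$ with $G$ continuous and nondecreasing. The calculation (5) with $\eta(u)=u^2$ shows that $\|\phi_1(f_\varepsilon)\|_2=\lambda\|\phi_1(f_0)\|_2$ for some $\varepsilon>0$ and $\lambda<1$. Rescaling both models gives $G(\lambda r)\ge G(r)$ for all $r>0$. Hence $G$ is constant. ∎

## 3 How inconsistent is the mean SHAP magnitude?

Theorem 1 rules out every power mean except the second, but does not say how badly they fail. We start with a direct bound in terms of the number of features, then prove a harder bound that does not depend on it. Features are independent throughout this section.

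Define $\mathcal Lh=\sum_T|T|\,h^T$, so that $(\mathcal Lh)_S=\sum_{l}(h_S-h_{S\setminus l})$. By (1), the SHAP values of a feature determine its impacts:

$$(\mathcal L\phi_i(f))_{S\cup i}=\Delta_if(S),\qquad(\mathcal L\phi_i(f))_S=0\qquad(i\notin S).\tag{6}$$

### 3.1 A tight $\Theta(M)$ bound

**Theorem 3.** *If $f'$ dominates $f$ in feature $i$, then $\|\phi_i(f)\|_1\le M\|\phi_i(f')\|_1$. For every large $M$ there are two trees on $M$ uniform binary features such that $f'$ amplifies $f$ in feature 1 and*

$$\|\phi_1(f)\|_1\ge\frac M{100}\,\|\phi_1(f')\|_1>0.$$

The example uses a linear code to build a function with no low-order terms, a device familiar from work on tail spaces [13].

*Proof.* Put $h=\phi_i(f')$. For $i\notin S$ we have $h_S=0$, so (6) gives $\|\Delta_if'(S)\|_1\le(2|S|+1)\|h\|_1$. Under the Shapley weights $|S|$ is uniform on $\{0,\dots,M-1\}$, so $2|S|+1$ has mean $M$. Domination and the triangle inequality give the upper bound.

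For the lower bound put $n=M-1$ and $r=\lfloor n/2\rfloor$. The features are $x_1\in\{-1,1\}$ and $y\in\mathbb F_2^n$. Identify sets with vectors in $\mathbb F_2^n$, and write $\chi_T(y)=(-1)^{T\cdot y}$.

The binary entropy of $0.11$ is less than $1/2$, so only $o(2^{n/2})$ vectors have weight at most $0.11n$. By a union bound over a random matrix, there is an $r\times n$ matrix $A$ of rank $r$ whose kernel contains no nonzero vector of such weight. For $b\in\mathbb F_2^n$, let $\mathcal T$ be $b$ plus the row space of $A$, and let $d=\min_{T\in\mathcal T}|T|$. Define

$$f=(d+1)\,x_1\sum_{T\in\mathcal T}\chi_T(y),\qquad f'=x_1\sum_{T\in\mathcal T}(|T|+1)\,\chi_T(y).$$

The impacts of feature 1 given $S$ are the same sums restricted to $\{T\in\mathcal T:T\subseteq S\}$. This set is empty or an affine subspace. On an affine subspace, $T\mapsto\chi_T(y)$ is either balanced or constant. If it is balanced, the impact in $f$ is zero. If it is constant, the two impacts have the same sign and the one in $f'$ is at least as large. So $f'$ amplifies $f$.

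By (1),

$$\phi_1(f')=x_1\sum_{T\in\mathcal T}\chi_T(y)=x_1\,2^r\chi_b(y)\,\mathbf 1[Ay=0],$$

so $\|\phi_1(f')\|_1=1$.

Now draw $\theta$ uniformly from $[0,1/2]$, and let $z\in\mathbb F_2^n$ have independent Bernoulli($\theta$) entries. Call its distribution $\pi$. Then $E\chi_T(z)=1/(|T|+1)$, so

$$\phi_1(f)=(d+1)\,x_1\,E_z\sum_{T\in\mathcal T}\chi_T(y+z)=(d+1)\,x_1\,2^r\chi_b(y)\,F_b(Ay),$$

where $F_b(s)=\sum_{z:Az=s}\pi(z)\chi_b(z)$. Hence $\|\phi_1(f)\|_1=(d+1)\mu_b$, with $\mu_b=\sum_s|F_b(s)|\le1$.

Choose $b$ uniformly. Vectors $z$ of weight at most $0.055n$ have distinct images $Az$, and

$$E_b|F_b(Az)|\ge|E_b[\chi_b(z)F_b(Az)]|=\pi(z).$$

So $E_b\mu_b\ge\pi(|z|\le0.055n)=0.11-o(1)$. Also $P_b(d\le0.11n)\le2^{r-n}\cdot o(2^{n/2})=o(1)$. Some $b$ therefore has both $d>0.11n$ and $\mu_b\ge0.11-o(1)$. Since $0.11^2>1/100$, the theorem follows. ∎

### 3.2 A tight bound that does not depend on $M$

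In the last example the SHAP values of $f'$ are concentrated on a few individuals. We now show that every large inconsistency has this form.

**Theorem 4.** *For $1<p<\infty$ put $p^*=\max(p,\frac p{p-1})$. Let $C_p$ be the least constant such that*

$$\|\phi_i(f)\|_p\le C_p\|\phi_i(f')\|_p$$

*whenever $f'$ dominates $f$ in feature $i$, for any number of independent features. Then*

$$p^*-1\le C_p\le4000\,(p^*-1).$$

*Moreover, if $f'$ dominates $f$, $\phi_i(f')\neq0$ and $\kappa=\|\phi_i(f')\|_2/\|\phi_i(f')\|_1$, then*

$$\|\phi_i(f)\|_1\le4000e\,(1+2\ln\kappa)\,\|\phi_i(f')\|_1.\tag{7}$$

*The order $\ln\kappa$ cannot be improved.*

The number $p^*-1$ is Burkholder's constant for martingale transforms [14]. Martingale inequalities have been applied to Shapley effects one ordering at a time [15, 16]. That approach does not suffice here, because our right-hand side is measured after the orderings have cancelled.

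We instead study one process in both directions of time, in the spirit of the forward and backward martingales of Lyons and Zheng [17]. Reducing a dimension-free inequality to a bilinear estimate is a standard strategy in harmonic analysis [18].

#### 3.2.1 Erasing features at random

Give each feature an independent exponential clock of rate 1, independent of $x$. Erase the feature when its clock rings, and let $S_t$ be the set remaining at time $t$. Capital letters denote the resulting processes, so $H_t=h_{S_t}$ and $K_t=k_{S_t}$.

*Backward in time.* Let $\mathcal F_t$ record all the clocks and $x_{S_t}$. These $\sigma$-fields decrease in $t$, and $H_t=E[h\mid\mathcal F_t]$.

*Forward in time.* Let $\mathcal G_s$ record all of $x$ and the erasures up to time $s$. Each remaining feature $l$ is erased at rate 1, and then $H$ jumps by

$$\delta_lh(s)=h_{S_s\setminus l}-h_{S_s}.$$

This quantity is zero for $l\notin S_s$, and $\sum_l\delta_lh(s)=-(\mathcal Lh)_{S_s}$.

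We use Dynkin's formula for $\mathcal G$-adapted processes: the expected change is the integral of the expected *drift*. The drift is the derivative between jumps plus the sum of the possible jumps. All processes below are bounded on the intervals used and have at most $M$ jumps.

For fixed $t>0$ and $s\in[t/2,t]$, put

$$m_s=H_s-H_{t/2}+\int_{t/2}^s(\mathcal Lh)_{S_u}\,du,\qquad n_t=m_t.$$

Thus $m$ starts at 0, jumps by $\delta_lh$, and has derivative $-\sum_l\delta_lh$ between jumps. Define

$$\Lambda(h,k)=\int_0^\infty E\big[\,|n_t|\,|K_t-K_{2t}|\,\big]\frac{dt}t.$$

This is a seminorm in each argument, and is unchanged when a constant is added to either one.

**Lemma 5.** *If $Eg=0$ and $|(\mathcal Lg)_S|\le|(\mathcal Lh)_S|$ pointwise for all $S$, then $|E[gk]|\le4\Lambda(h,k)$ for every $k$.*

*Proof.* For $r\ge t$, orthogonality gives $E[(\mathcal Lg)_{S_t}K_r]=\sum_T|T|e^{-r|T|}E[g^Tk^T]$. Hence

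$$E[gk]=2\int_0^\infty E\big[(\mathcal Lg)_{S_t}(K_t-K_{2t})\big]\,dt.$$

Conditioning each term of $n_t$ on $\mathcal F_t$ gives $E[n_t\mid\mathcal F_t]=\frac t2(\mathcal Lh)_{S_t}$. So $|(\mathcal Lg)_{S_t}|\le\frac2tE[\,|n_t|\mid\mathcal F_t]$. The lemma follows because $K_t-K_{2t}$ is $\mathcal F_t$-measurable. ∎

#### 3.2.2 Entropy estimates

For $a,b>0$ let $R(a,b)=a\ln(a/b)-a+b$. We use two elementary inequalities:

$$\frac{(a-b)^2}{\max(a,b)}\le2R(a,b),\qquad\max(a,b)\le2\min(a,b)+\frac{(a-b)^2}{\max(a,b)}.\tag{8}$$

For a function $w>0$, put $e_w(t)=E[W_t\ln W_t]$ and $\operatorname{Ent}w=e_w(0)-e_w(\infty)$. For $s\le t$ we have $e_w(s)-e_w(t)=E\,R(W_s,W_t)$. Dynkin's formula gives $-e_w'(t)=\sum_lE\,R(w_{S_t},w_{S_t\setminus l})$. By (8),

$$D_w(t):=\sum_lE\,\frac{(\delta_lw(t))^2}{\max(w_{S_t},w_{S_t\setminus l})}\le-2e_w'(t).\tag{9}$$

We also use Frullani's identity, for $c>1$ and $\Gamma$ a polynomial in $e^{-t}$:

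$$\int_0^\infty\big(\Gamma(t)-\Gamma(ct)\big)\frac{dt}t=\big(\Gamma(0)-\Gamma(\infty)\big)\ln c.\tag{10}$$

The expectation of any function of $(x,S_t)$ is such a polynomial.

**Lemma 6.** *If $w>0$, $0\le v\le1$ and $c>1$, then*

$$\int_0^\infty E\big[\max(W_t,W_{ct})\,(V_t-V_{ct})^2\big]\frac{dt}t\le\big(4E[wv^2]+36\operatorname{Ent}w\big)\ln c.$$

*Proof.* Write $a=W_t-W_{ct}$, $d=V_t-V_{ct}$, $X=\max(W_t,W_{ct})$ and $\Gamma(t)=E[W_tV_t^2]$. Both $a$ and $d$ have mean zero given $\mathcal F_{ct}$, so

$$\Gamma(t)-\Gamma(ct)=E[W_td^2+2adV_{ct}].$$

Using (8), $|d|\le1$ and $0\le V_{ct}\le1$,

$$E[Xd^2]\le2\big(\Gamma(t)-\Gamma(ct)\big)+4E|ad|+E[a^2/X].$$

Substitute $4|ad|\le\frac12Xd^2+8a^2/X$, rearrange, and apply (8) again:

$$E[Xd^2]\le4\big(\Gamma(t)-\Gamma(ct)\big)+36\big(e_w(t)-e_w(ct)\big).$$

Now apply (10). ∎

**Lemma 7.** *If $w>0$ and $0\le v\le1$, then both $\Lambda(w,v)$ and $\Lambda(v,w)$ are at most $116\operatorname{Ent}w+13E[wv^2]$.*

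*Proof.* Let $\Psi(a,y)=\sqrt{a^2+y^2}-a$ for $a>0$. It is nonincreasing in $a$, with $|\partial_y\Psi|\le1$ and $0\le\partial_y^2\Psi\le1/a$. Cauchy–Schwarz gives $|y|u+a\sqrt{1-u^2}\le\sqrt{a^2+y^2}$, and hence

$$|y|\,u\le\Psi(a,y)+au^2\qquad(0\le u\le1).\tag{11}$$

Fix $t$. Abbreviate $\delta_l=\delta_lh(s)$ and $d=K_t-K_{2t}$.

**Case 1: $h=w$ and $k=v$.** Let $a_s=\max_{t/2\le u\le s}H_u$ and $\mathcal E=e_h(t/2)-e_h(t)$. Since $a_s$ never decreases, the drift of $\Psi(a_s,m_s)$ is at most

$$\sum_l\big[\Psi(a_s,m_s+\delta_l)-\Psi(a_s,m_s)-\delta_l\,\partial_y\Psi(a_s,m_s)\big].$$

Each bracket is at most

$$\min\Big(\frac{\delta_l^2}{2a_s},\,2|\delta_l|\Big)\le\frac52\cdot\frac{\delta_l^2}{a_s+|\delta_l|}\le\frac52\cdot\frac{\delta_l^2}{\max(h_{S_s},h_{S_s\setminus l})}.$$

By (9), $E\,\Psi(a_t,n_t)\le5\mathcal E$.

Next condition on $\mathcal F_t$. As $u$ decreases from $t$ to $t/2$, the process $H_u$ is a positive martingale. Doob's inequality gives, conditionally,

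$$y\,P(a_t\ge y)\le E[H_{t/2};\,a_t\ge y]\le\tfrac y2P(a_t\ge y)+E(H_{t/2}-\tfrac y2)^+.$$

So $P(a_t\ge y)\le\frac2yE(H_{t/2}-\frac y2)^+$. Integrating over $y>2H_t$ and removing the conditioning yields

$$E(a_t-2H_t)^+\le2E\,R(H_{t/2},H_t)=2\mathcal E.$$

Apply (11) with $a=a_t$ and $u=|d|$. This gives $E|n_td|\le7\mathcal E+2E[H_td^2]$. By (10) and Lemma 6,

$$\Lambda(h,k)\le\big(79\operatorname{Ent}h+8E[hk^2]\big)\ln2.$$

**Case 2: $h=v$ and $k=w$.** Put $\psi=\Psi(1,\cdot)$. Apply (11) with $a=1$ and $u=|d|/\max(K_t,K_{2t})$:

$$|n_td|\le(K_t+K_{2t})\,\psi(n_t)+\frac{d^2}{\max(K_t,K_{2t})}.\tag{12}$$

By (8) and (10), the last term contributes at most $2\ln2\cdot\operatorname{Ent}k$ to $\Lambda(h,k)$.

For the other terms fix $r\in\{t,2t\}$. For $s\in[t/2,t]$ let

$$U_s=E[K_r\mid\mathcal G_s],\qquad U_s^l=E[k_{S_r\setminus l}\mid\mathcal G_s].$$

When $l$ is erased, $U$ jumps to $U^l$. Since $U$ is a martingale, its derivative between jumps is $-\sum_l(U^l-U)$. The drift of $U\psi(m)$ is therefore

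$$\sum_l\Big[U^l\big(\psi(m+\delta_l)-\psi(m)-\delta_l\psi'(m)\big)+(U^l-U)\,\delta_l\psi'(m)\Big].$$

Write $\zeta_l=\delta_lk(r)$, so that $U_s^l-U_s=E[\zeta_l\mid\mathcal G_s]$. As $\delta_l$ is $\mathcal G_s$-measurable,

$$E[K_r\psi(n_t)]=E[U_t\psi(m_t)]\le\int_{t/2}^t\sum_lE\big[\tfrac12k_{S_r\setminus l}\,\delta_l^2+|\zeta_l\delta_l|\big]\,ds.$$

Let $X_l=\max(k_{S_r},k_{S_r\setminus l})$. By (8) and $|\delta_l|\le1$,

$$|\zeta_l\delta_l|\le\frac{\zeta_l^2}{2X_l}+\frac{X_l\delta_l^2}2\le\frac{\zeta_l^2}{X_l}+k_{S_r\setminus l}\,\delta_l^2.$$

Consequently

$$E[K_r\psi(n_t)]\le\frac t2D_k(r)+\frac32\int_{t/2}^t\sum_lE[k_{S_r\setminus l}\,\delta_l^2]\,ds.\tag{13}$$

To evaluate this integral, note that the drift of $U_sH_s^2$ is

$$\sum_lU_s^l\big(h_{S_s\setminus l}^2-h_{S_s}^2\big)=\sum_lU_s^l\big(2h_{S_s\setminus l}\,\delta_l-\delta_l^2\big).$$

Inside an expectation, $U_s^l$ may be replaced by $k_{S_r\setminus l}$. Given the clocks and $x_{S_s\setminus l}$, both $k_{S_r\setminus l}$ and $h_{S_s\setminus l}$ are fixed, while $\delta_l$ has mean zero. So the expected drift is $-\sum_lE[k_{S_r\setminus l}\delta_l^2]$, and the integral in (13) equals

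$$E[K_r(H_{t/2}^2-H_t^2)]\le E[K_r(H_{t/2}^2-H_r^2)]=E[K_r(H_{t/2}-H_r)^2].$$

Both steps here follow by conditioning on $\mathcal F_r$.

Integrate (13) against $dt/t$ and sum over the two values of $r$. By (9), the $D_k$ terms contribute at most $\frac32\operatorname{Ent}k$. Lemma 6, with $c=2$ and $c=4$, bounds the others. With (12) this gives

$$\Lambda(h,k)\le\tfrac92\ln2\,\big(4E[kh^2]+36\operatorname{Ent}k\big)+\big(\tfrac32+2\ln2\big)\operatorname{Ent}k.$$

In both cases the constants are below those stated. ∎

#### 3.2.3 Proof of Theorem 4

*Upper bound.* Let $A,B$ be sets of inputs with probabilities $0<\alpha\le\beta$. Put $\lambda=\alpha/\beta$, $w=\mathbf 1_A+\lambda$ and $v=\mathbf 1_B$. Then $E[wv^2]\le2\alpha$, and

$$\operatorname{Ent}w\le E\,R(w,\lambda)=\alpha\big((1+\lambda)\ln(1+1/\lambda)-1\big)\le\alpha\ln(1+1/\lambda)\le\alpha\ln(2\beta/\alpha).$$

By Lemma 7, both $\Lambda(\mathbf 1_A,\mathbf 1_B)$ and $\Lambda(\mathbf 1_B,\mathbf 1_A)$ are at most

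$$116\,\alpha\big(2+\ln(\beta/\alpha)\big)=116\int_0^\alpha\!\!\int_0^\beta\frac{du\,ds}{\max(s,u)}.$$

Let $q=p/(p-1)$. Write nonnegative functions $h,k$ as integrals of the indicators of their level sets. With $h^\downarrow,k^\downarrow$ their decreasing rearrangements, subadditivity gives

$$\Lambda(h,k)\le116\int_0^1\!\!\int_0^1\frac{h^\downarrow(s)\,k^\downarrow(u)}{\max(s,u)}\,du\,ds\le116\,pq\,\|h\|_p\|k\|_q.$$

The last step is the classical inequality that the kernel $1/\max(s,u)$ has norm $pq$ on $L^p(0,\infty)$ [19, Theorem 341].

For signed functions, split into positive and negative parts. This costs a factor $2^{1/q}2^{1/p}=2$, since $\|h^+\|_p+\|h^-\|_p\le2^{1/q}\|h\|_p$, and similarly for $k$.

By (6), Lemma 5 applies to $g=\phi_i(f)$ and $h=\phi_i(f')$. Taking the supremum over $\|k\|_q\le1$ gives $C_p\le928\,pq$. Finally $pq\le4(p^*-1)$.

*The logarithmic bound.* Take $q=2+2\ln\kappa$, so that $p\le2$ and $p^*=q$. Hölder's inequality gives $\|h\|_p\le\kappa^{2/q}\|h\|_1\le e\|h\|_1$. Combining this with $\|g\|_1\le\|g\|_p\le C_p\|h\|_p$ proves (7). In the example of Theorem 3, $\kappa=2^{r/2}$ and the ratio is at least $M/100$. So the order $\ln\kappa$ is attained.

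*Lower bound.* Burkholder [14] proved that the unconditional constant of the Haar system in real $L^p$ is $p^*-1$. Thus for every $c<p^*-1$ there is a finite Haar expansion $\sum_{j=0}^nd_j$ and there are signs $\sigma_j$ with

$$\Big\|\sum_j\sigma_jd_j\Big\|_p>c\,\Big\|\sum_jd_j\Big\|_p.$$

Here $d_0$ is constant. Number the nodes of the dyadic tree with ancestors first, and let independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$ choose the branch at each node. For $j\ge1$, the term $d_j$ is then $\varepsilon_j$ times a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$.

Represent $\varepsilon_j$ as the product of a block of $m^j$ uniform sign features. (Blocks of geometrically growing size were used in [16] to impose an ordering on Shapley values.) Add one more uniform sign feature $x_1$, and set

$$f'=x_1\sum_jm^jd_j,\qquad f=x_1\sum_j\sigma_jm^jd_j.$$

The impacts of feature 1 are obtained by replacing $d_j$ with $(d_j)_S$. This is the expectation of $d_j$ given the signs whose blocks lie wholly in $S$, so its values lie in a finite set independent of $m$. At each $S$ and $x$, either all terms vanish or the last nonzero term determines both sums up to a factor $1+O(1/m)$. Hence $(1+O(1/m))f'$ dominates $f$.

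Every ANOVA component of $x_1d_j$ contains feature 1 and involves $m^j(1+O(1/m))$ features. By (1), $\phi_1(f')\to x_1\sum_jd_j$ and $\phi_1(f)\to x_1\sum_j\sigma_jd_j$ as $m\to\infty$. Therefore $C_p\ge c$. ∎

## 4 SHAP interaction values

The SHAP interaction value $\Phi_{i,j}$ of [1] is a weighted sum of the second differences

$$\nabla_{ij}(S)=f_{S\cup\{i,j\}}-f_{S\cup i}-f_{S\cup j}+f_S.$$

Define domination and amplification for the pair $(i,j)$ by using these differences in Definition 1.

**Corollary 8.** *For independent features, the root mean square of $\Phi_{i,j}$ is consistent. The worst-case inconsistency factor of its mean magnitude is $\Theta(M)$, and Theorem 4 holds with $\Phi_{i,j}$ in place of $\phi_i$.*

*Proof.* Fix $x_j$ and regard $f-f_{N\setminus j}$ as a model of the other $M-1$ features. In this model feature $i$ has impacts $\nabla_{ij}(S)$ and SHAP value $2\Phi_{i,j}$. Apply (2), Theorem 3 and the $L^p$ bound of Theorem 4 for each value of $x_j$, and average the relevant powers. The logarithmic bound then follows as before.

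For the lower bounds, multiply each earlier example by a new uniform sign feature $x_j$. Then $\nabla_{ij}(S)=x_j\Delta_if(S)$ and $2\Phi_{i,j}=x_j\phi_i(f)$. ∎

## 5 Applications

### 5.1 Ranking features within one model

Inconsistency between two models produces a wrong ranking inside one. Write the models of Theorem 3 as $x_1u(y)$ and $x_1u'(y)$, and consider $x_au(y)+x_bu'(y)$ for two independent uniform sign features $x_a,x_b$.

The impact of either feature is unaffected by whether the other is known. For every individual and every set of known features, the impact of $x_b$ is at least as large in magnitude as that of $x_a$. Yet the mean magnitude gives $x_a$ at least $M/100$ times the importance of $x_b$. The root mean square and the covariance both order them correctly.

### 5.2 SHAP summary plots

For independent features, sorting the rows of a summary plot by root mean square restores consistency at no extra cost. The same SHAP values give the ratio $\kappa$ in (7), so a severe understatement by the mean magnitude requires a row with heavy tails.

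For dependent features, sorting by covariance with the model output is consistent. This requires true conditional SHAP values, which path-dependent Tree SHAP does not supply in that setting [8, 9].

Both measures are natural counterparts of gain. For one tree with squared loss and labels equal to its outputs, the changes in expected output along the decision path are orthogonal. So a feature's gain equals the mean square of its Saabas attribution, and also equals that attribution's covariance with the output. Replacing Saabas attributions by SHAP values in these two formulas gives (2) and (3).

## 6 Conclusion

The consistency of individual SHAP values does not pass to their mean magnitude, which can fail by a factor of order $M$. Consistency instead selects the root mean square for independent features, and the covariance with the model output for arbitrary distributions. Under independence, the other power means with $1<p<\infty$ fail by a dimension-free factor of order $p^*-1$, and the mean magnitude by at most a logarithm of its tail ratio.

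These are worst-case results. The extremal trees are large, and we make no claim about how often trained models come close to them. We have not optimized the constant in Theorem 4. Equation (2) gives $C_2=1$, and it remains open whether $C_p=p^*-1$ for every $p$.
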